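# Limit Law and Variance of the Generalized LRS Estimator for Min-entropy Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized longest repeated substring (LRS) estimator of Woo, Yoo, Kim, Cassuto, and Kim estimates the min-entropy from $\alpha$-wise collisions among the substrings of a sequence of length $L$. Their main theorem asserts that, for a uniform source and non-overlapping substrings, raising the order from $\alpha$ to $\alpha+1$ multiplies the variance by a factor tending to $(\alpha/(\alpha+1))^4$. In this paper, we derive the limit law of the estimator, including its random range of substring lengths and its maximization step. The result covers independent, Markov, and positive hidden Markov sources, with or without overlap, and it gives the exact leading terms of the bias and the variance. For a uniform source, the variance is asymptotic to an explicit oscillating function divided by $\alpha^2\log L$. In the setting of the earlier theorem, we prove that the variance ratio has no limit for any alphabet size and any order. We then identify the laws that replace it. Up to errors exponentially small in $\alpha$, the ratio is $(\alpha/(\alpha+1))^2$ for the worst-case variance and $\alpha(\alpha-1)/(\alpha+1)^2$ for the average variance. Finally, we show that a quotient of two of the same collision statistics has polynomially small variance.

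## I. Introduction

A cryptographic entropy source is certified by estimating its min-entropy from a finite output sequence. NIST Special Publication (SP) 800-90B [1] specifies ten estimators for sources that need not be independent and identically distributed (IID), and it reports the smallest estimate. Hence, a fluctuation of a single estimator can decide the assessment.

One of the ten is the longest repeated substring (LRS) estimator. Woo et al. [2] generalized it by counting $\alpha$-wise collisions and converting the resulting power sum into an estimate $\widehat\theta_\alpha$ of the largest symbol probability. Their theoretical case for a higher order is [2, Theorem 16]. It states that, for a uniform source and non-overlapping tuples,

$$\xi_L(\alpha):=\frac{\mathsf{Var}(\widehat\theta_{\alpha+1})}{\mathsf{Var}(\widehat\theta_\alpha)}\longrightarrow\Big(\frac{\alpha}{\alpha+1}\Big)^4\qquad(L\to\infty).\tag{1}$$

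The variance for non-uniform and dependent sources is examined there by simulation.

We know of no later work that determines this variance. The accuracy of the NIST estimators is studied in [3], [4]. The recent optimality results for collision and min-entropy estimators [5], [6] concern independent samples. Zubkov and Mikhailov [7], [8] obtained limit laws for the number of repeats of a given length and for the longest repeat in an IID sequence. Karlin and Ost [9] treated the longest common word of mixing sequences, and almost sure growth rates are given in [10], [11]. The LRS estimator is a maximum over a random range of order $\log L$ lengths, so it requires joint control of all these counts.

In this paper, we analyze the estimator as it is specified and obtain the following results.

1. We determine its limit law, with convergence of all moments, and the leading terms of its bias and variance (Theorems 5 and 6). The source need not be uniform or IID, and the tuples may overlap as they do in the standard.
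2. We show that (1) fails for every alphabet size and every order, because $\xi_L(\alpha)$ does not converge (Theorem 10).
3. We derive the dependence on $\alpha$ of the worst-case and average variances (Theorem 12).
4. We reduce the variance from a negative power of $\log L$ to a negative power of $L$ by changing one step of the estimator (Theorem 13).

Our Poisson approximation uses the Chen–Stein method [12] and the declumping of matches, as developed for sequence comparison by Arratia, Gordon, and Waterman [13]. Oscillation due to integer lengths is familiar from that literature.

Section II defines the sources and the estimator. Section III gives the limit law, and Section IV treats the effect of the order and the variance reduction. Section V evaluates two examples, and Section VI concludes. The longer proofs are in the appendices.

## II. Preliminaries: Sources and Generalized LRS Estimator

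### A. Sources and Power Sums

Let $(s_i)_{i\in\mathbb Z}$ be a stationary source over $k\ge2$ symbols, of which $s_1,\dots,s_L$ are observed. Let $P(a)$ be the probability of a word $a$, and put

$$M_{m,w}=\sum_{|a|=w}P(a)^m,\qquad p_w^*=\max_{|a|=w}P(a).$$

**Definition 1 (Regular Source).** The source is *regular* if it satisfies the following conditions.

- **(R1)** There are $K$ and $r<1$ such that $|\Pr(A\cap B)-\Pr(A)\Pr(B)|\le Kr^d\Pr(A)\Pr(B)$ for all $d\ge0$, $A\in\sigma(s_i:i\le0)$, and $B\in\sigma(s_i:i>d)$.
- **(R2)** For each integer $m\ge2$, there are $c_m>0$ and $\rho_m,r_m\in(0,1)$ such that $M_{m,w}=c_m\rho_m^w(1+O(r_m^w))$.
- **(R3)** With the same constants, $(p_w^*)^m=O(r_m^w\rho_m^w)$.

**Proposition 2.** The following stationary sources are regular:

(a) non-deterministic IID sources, for which $c_m=1$ and $\rho_m=\sum_ip_i^m$;

(b) irreducible aperiodic Markov chains;

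(c) finite hidden Markov sources with positive transition and emission probabilities.

*Proof:* Part (a) is immediate.

For (b), let $T$ be the transition matrix and $\pi$ the stationary law. Condition (R1) holds because $T^{d+1}(x,y)/\pi(y)\to1$ exponentially. With entrywise powers denoted by $\circ$, we have $M_{m,w}=\pi^{\circ m}(T^{\circ m})^{w-1}\mathbf 1$. The Perron–Frobenius theorem gives (R2). Decomposing a path into cycles gives $p_w^*=O(\vartheta^w)$, where $\vartheta$ is the largest geometric mean of the transition probabilities around a simple cycle. Keeping only that cycle in $T^{\circ m}$ leaves a matrix of spectral radius $\vartheta^m$. By primitivity, this deletes a positive entry. Hence $\vartheta^m<\rho_m$, which gives (R3).

For (c), condition (R1) is inherited from the chain of state–output pairs. If $T,\pi$ describe the hidden chain, then $M_{m,w}=\pi^{\otimes m}E(T^{\otimes m}E)^{w-1}\mathbf 1$. Here $E$ is diagonal and lists the probabilities that $m$ given states independently emit the same symbol. These lie in $(0,1)$, so (R2) follows. Changing one letter changes $P(a)$ by a bounded factor, so $w(p_w^*)^m=O(M_{m,w})$. Thus $(p_w^*)^m/\rho_m^w\to0$. The decay is exponential because $p^*_{w+w'}\le(1+K)p_w^*p_{w'}^*$. ∎

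### B. Generalized LRS Estimator and Its Variance Problem

Let $\mathcal P_w$ be the set of starting positions of the $w$-tuples, and let $l_w=|\mathcal P_w|$. For *overlapping* tuples, $\mathcal P_w=\{1,\dots,L-w+1\}$. For *non-overlapping* tuples, $\mathcal P_w=\{1,1+w,\dots\}$ and $l_w=\lfloor L/w\rfloor$. Our results hold for both conventions unless we specify one.

Fix an integer cutoff $\kappa$, which is $35$ in [1], [2]. All orders considered are integers in $[2,\kappa)$. Define

$$f(\theta)=\theta^\alpha+\frac{(1-\theta)^\alpha}{(k-1)^{\alpha-1}},$$

an increasing bijection from $[1/k,1]$ to $[k^{1-\alpha},1]$.

> **Algorithm 1: Generalized LRS estimator [2]**
>
> 1. Let $u$ be the least length at which every tuple occurs fewer than $\kappa$ times.
> 2. Let $v$ be the greatest length at which some tuple occurs at least $\alpha$ times.
> 3. Let $D_w$ count the $\alpha$-subsets of $\mathcal P_w$ whose $w$-tuples coincide, and put $\widehat M_{\alpha,w}=D_w/\binom{l_w}{\alpha}$.
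> 4. Put $\widetilde M_\alpha=\max_{u\le w\le v}\widehat M_{\alpha,w}^{1/w}$, with the value $0$ if the range is empty.
> 5. Put $\widehat\theta_\alpha=f^{-1}(\max\{\widetilde M_\alpha,k^{1-\alpha}\})$.
> 6. Output $\widehat H=-\log_2\min\big\{1,\widehat\theta_\alpha+2.576\sqrt{\widehat\theta_\alpha(1-\widehat\theta_\alpha)/(L-1)}\big\}$.

The derivation of (1) replaces Step 4 by a single length at which $\mathbb E D_w$ is about one. It then linearizes both the $w$th root and $f^{-1}$. However, $D_w$ is not concentrated at that length, and $f^{-1}$ has a square-root singularity at the uniform distribution. Both effects change the answer.

We write $\rho=\rho_\alpha$ and $c=c_\alpha$, and define

$$n_m=\frac{m\ln L}{\ln(1/\rho_m)},\qquad\beta=\frac{n_\alpha}{n_\kappa},\qquad\theta_\alpha=f^{-1}(\rho),\qquad\Lambda_\alpha=\frac{c\,\ell^\alpha}{\alpha!},\tag{2}$$

where $\ell=L$ for overlapping tuples and $\ell=L/n_\alpha$ otherwise. Since $M_{\alpha,w}\ge k^{(1-\alpha)w}$, the value $\theta_\alpha$ is well defined. For a binary IID source, it is the largest symbol probability. By $M_{m+1,w}\le p_w^*M_{m,w}$ and (R3), the sequence $\rho_m^{1/m}$ is strictly decreasing. Hence $\beta$ is a constant greater than one.

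## III. Limit Law of Generalized LRS Estimator

### A. Limit Law

We first define the variables that describe the counts near the longest repeat.

**Definition 3.** For $x>0$ and $j\in\mathbb Z$, let $\mu_j=x\rho^j$.

- For non-overlapping tuples, let $X_j\sim\mathrm{Poi}(\mu_j)$ be independent.
- For overlapping tuples, let $X_j=\sum_{i\ge j}(i-j+1)N_i$, where $N_i\sim\mathrm{Poi}((1-\rho)^2\mu_i)$ are independent.

With $\ln^+y=\ln\max\{1,y\}$, put

$$U_j=\ln^+\frac{X_j}{\mu_j},\qquad Z(x)=\sup_jU_j,\qquad Y(x)=\max\{\ln c+Z(x),\ \beta\ln c\}.$$

The laws of $Z(x)$ and $Y(x)$ are invariant under $x\mapsto\rho x$. For IID sources, $Y=Z$.

**Lemma 4.** Let $\omega(\mu)=\min\{\mu^{-1/2},\ \mu\ln(1+1/\mu)\}$.

(a) $\mathbb EU_j\le\omega(\mu_j)$.

(b) $\Pr(Z(x)>y)\le Ce^{-y}$ for $y>0$, uniformly in $x$. For overlapping tuples, one may take $C=1$.

(c) If $\Gamma$ is continuous and of polynomial growth, then $\mathbb E\Gamma(Y(x))$ is continuous in $x$. The variances of $Y(x)$ and $\sqrt{Y(x)^+}$ are bounded away from zero and infinity.

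*Proof:* In both conventions, $\mathbb EX_j=\mu_j$ and $\mathsf{Var}X_j\le\mu_j(1+\rho)/(1-\rho)$. In (a), we only need and assert the case $\rho\le1/2$. For general $\rho$, the same bound holds up to a factor depending on $\rho$. Indeed,

$$\mathbb EU_j\le\mathbb E(X_j/\mu_j-1)^+\le\frac{\sqrt{\mathsf{Var}X_j}}{2\mu_j},$$

and $U_j\le X_j\ln(1+1/\mu_j)$ because $X_j$ is a nonnegative integer.

For $y\ge1$, the Markov and Chebyshev inequalities give $\Pr(U_j>y)\le\min\{\mu_j,Ce^{-2y}/\mu_j\}$. Summing over $j$ proves the first assertion of (b).

For overlapping tuples, put $S_j=\sum_{i\ge j}N_i$. Given $(S_i)_{i\le j}$, the variable $S_{j+1}$ is binomial with parameters $S_j$ and $\rho$. Hence $S_j/((1-\rho)\mu_j)$ is a nonnegative martingale of mean one. Since $X_j=\sum_{i\ge j}S_i$, each $X_j/\mu_j$ is a convex combination of its values. The maximal inequality gives $C=1$.

The restriction of $Z$ to $|j|\le B$ has a law that is weakly continuous in $x$. By the bound on $\mathbb EU_j$, it converges to $Z$ in mean, locally uniformly in $x$. Together with (b), this proves the continuity in (c). Since $Y(x)$ is unbounded above, both variances are positive. Continuity and invariance under $x\mapsto\rho x$ complete the proof. ∎

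Thus (a) is used with the stated constant for $\rho\le1/2$, which includes every uniform source.

**Theorem 5.** For a regular source, let $Y_L=n_\alpha(\widetilde M_\alpha/\rho-1)$. Then

$$\mathbb E\,\Gamma(Y_L)-\mathbb E\,\Gamma(Y(\Lambda_\alpha))\longrightarrow0$$

for every continuous function $\Gamma$ of polynomial growth.

*Proof:* See Appendix C. ∎

The two terms of $Y$ come from the two ends of the range in Step 4. Lengths near $v$ contribute $\ln c+Z$, and lengths near $u$ contribute $\beta\ln c$.

### B. Bias and Variance

**Theorem 6.** Consider a regular source, and write $Y=Y(\Lambda_\alpha)$.

(a) If $\rho=k^{1-\alpha}$, as for the uniform source, then $Y\ge0$ and

$$\mathbb E\widehat\theta_\alpha-\frac1k=\frac{\sqrt{2(k-1)}}{k\alpha\sqrt{\log_kL}}\big(\mathbb E\sqrt Y+o(1)\big),$$

$$\mathsf{Var}(\widehat\theta_\alpha)=\frac{2(k-1)}{k^2\alpha^2\log_kL}\big(\mathsf{Var}\sqrt Y+o(1)\big).\tag{3}$$

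(b) If $\rho>k^{1-\alpha}$, then

$$\mathbb E\widehat\theta_\alpha-\theta_\alpha=\frac{\rho\ln(1/\rho)}{\alpha f'(\theta_\alpha)\ln L}\big(\mathbb EY+o(1)\big),$$

$$\mathsf{Var}(\widehat\theta_\alpha)=\Big(\frac{\rho\ln(1/\rho)}{\alpha f'(\theta_\alpha)\ln L}\Big)^2\big(\mathsf{Var}\,Y+o(1)\big).$$

In particular, the variance has exact order $1/\ln L$ in (a) and $1/\ln^2L$ in (b).

*Proof:* In (a), $M_{\alpha,w}\ge\rho^w$ gives $c\ge1$, so $Y\ge0$. We have $f'(1/k)=0$ and $f''(1/k)=\alpha(\alpha-1)k^{3-\alpha}/(k-1)$. Since $Y_L$ is tight, Taylor's theorem gives

$$\sqrt{n_\alpha}\Big(\widehat\theta_\alpha-\frac1k\Big)=\sqrt{\frac{2(k-1)Y_L^+}{k^2\alpha(\alpha-1)}}+o_P(1).$$

The left side is at most $C\sqrt{Y_L^+}$ because $f''$ is bounded below by a positive constant. All moments of $Y_L$ are bounded, so the error tends to zero in mean square. Now apply Theorem 5 and $n_\alpha=\frac{\alpha}{\alpha-1}\log_kL$.

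In (b), $f'(\theta_\alpha)>0$ and $n_\alpha(\widehat\theta_\alpha-\theta_\alpha)=\rho Y_L/f'(\theta_\alpha)+o_P(1)$. The left side is at most $C|Y_L|$ in absolute value, and the same argument applies. The last assertion follows from Lemma 4(c). ∎

**Remark 7 (Bias).** It is noted in [2] that the maximization introduces some bias. For binary IID sources, Theorem 6 shows that this bias has the same order as the standard deviation. Both dominate the $O(L^{-1/2})$ correction in Step 6, which is intended to provide 99% confidence.

For dependent sources, the error can lie in the unsafe direction.

**Corollary 8.** Consider the symmetric binary Markov source with flip probability $p\in(0,1)\setminus\{1/2\}$. Its min-entropy rate is $H_\infty=-\log_2\max\{p,1-p\}$. For overlapping tuples,

$$\liminf_{L\to\infty}\Pr(\widehat H>H_\infty)\ge1-\frac{2^{1-\alpha}}{p^\alpha+(1-p)^\alpha}>0.$$

*Proof:* Here $\rho=p^\alpha+(1-p)^\alpha$ and $M_{\alpha,w}=2^{1-\alpha}\rho^{w-1}$. Hence $c=2^{1-\alpha}/\rho<1$, $Y=\ln c+Z$, and $\theta_\alpha=\max\{p,1-p\}$. For fixed small $\eta>0$ and large $L$, the event $Y_L<-\eta$ implies $\widehat H>H_\infty$. By Lemma 4(b), $\Pr(Y(x)\le-2\eta)\ge1-ce^{2\eta}$ for every $x$. Apply Theorem 5 to a continuous function between the indicators of these two half-lines, and let $\eta\to0$. ∎

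## IV. Effect of the Order and Variance Reduction

### A. Variance Ratio

In this subsection, the source is uniform and IID, and $q=k^{\alpha-1}$. For an integer $Q\ge2$, define

$$V_Q(x)=\mathsf{Var}\sqrt{Z(x)}\quad\text{with }\rho=1/Q.$$

The variances for orders $\alpha$ and $\alpha+1$ involve $V_q$ and $V_{kq}$. We distinguish these functions by their smoothness. Write $\Delta_h^2G(t)=G(t+h)-2G(t)+G(t-h)$.

**Lemma 9.** For non-overlapping tuples, let $G(t)=V_Q(e^t)$ and $\gamma_Q=2\ln2/\ln Q$.

(a) At every $t_0$, $\Delta_h^2G(t_0)=O(h^\sigma)$ as $h\downarrow0$ for each $\sigma<\min\{2,\gamma_Q+1/2\}$.

(b) If $Q\ge4$, then $h^{-\gamma_Q-1/2}\Delta_h^2G(0)$ has a nonzero limit along $h=Q^{-m/2}$ as $m\to\infty$.

*Proof:* See Appendix D. ∎

**Theorem 10.** For every $k\ge2$ and $2\le\alpha<\kappa-1$,

$$\xi_L(\alpha)=\Big(\frac{\alpha}{\alpha+1}\Big)^2\frac{V_{kq}(\Lambda_{\alpha+1})}{V_q(\Lambda_\alpha)}+o(1).\tag{4}$$

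For non-overlapping tuples, the limit points of $\xi_L(\alpha)$ form an interval of positive length. In particular, (1) is false.

*Proof:* Equation (4) follows from (3) and Lemma 4(c). Put $t=\ln L$ for overlapping tuples and $t=\ln(L/\ln L)$ otherwise. By (2), $\Lambda_m=a_me^{mt}$ for constants $a_m>0$. Hence the main term of (4) is a continuous function $\Xi(t)$ with period $\alpha(\alpha-1)\ln k$. As $L$ increases, $t$ tends to infinity with increments tending to zero. The limit points of $\xi_L(\alpha)$ are therefore exactly the values of $\Xi$.

Suppose that the tuples are non-overlapping and $\Xi$ is constant. Then, for some $C$ and $t_0$,

$$V_{kq}(e^\tau)=C\,V_q\big(e^{t_0+\alpha\tau/(\alpha+1)}\big)\quad\text{for all }\tau.$$

Since $kq\ge4$, we have $\gamma_{kq}+1/2<\min\{2,\gamma_q+1/2\}$. By Lemma 9(a), the second difference of the right side at $0$ is $o(h^{\gamma_{kq}+1/2})$. This contradicts Lemma 9(b). ∎

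To quantify the dependence on $\alpha$, we compare $V_Q$ with

$$V_\infty(x)=\mathsf{Var}\sqrt{\ln^+(N/x)},\qquad N\sim\mathrm{Poi}(x).$$

As in Lemma 4(a), $0<V_\infty\le\omega$. Hence the absolute constants

$$A_{\max}=\sup_{x>0}V_\infty(x),\qquad A_{\rm avg}=\int_0^\infty V_\infty(x)\frac{dx}{x}$$

are finite and positive.

**Lemma 11.** We have $V_Q(x)\le\sum_j\omega(xQ^j)$ and

$$\Big(\sqrt{V_Q(x)}-\sqrt{V_\infty(x)}\Big)^2\le\frac4Q+\sum_{j\ne0}\omega(xQ^j).$$

*Proof:* The first bound follows from $V_Q\le\mathbb EZ\le\sum_j\mathbb EU_j$.

For the second, we construct $N\sim\mathrm{Poi}(x)$ with $\mathbb E|X_0-N|\le4x/Q$. For non-overlapping tuples, take $N=X_0$. Otherwise, add to $N_0$ an independent Poisson variable of mean $x-(1-\rho)^2x\le2x/Q$. Since $\ln^+$ is 1-Lipschitz, $\mathbb E|Z-\ln^+(N/x)|$ is at most the stated right side. Now use $(\sqrt a-\sqrt b)^2\le|a-b|$ and the triangle inequality for standard deviations. ∎

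Let $\mathcal V_\alpha(L)=\log_kL\cdot\mathsf{Var}(\widehat\theta_\alpha)$. Define its worst-case and average values by

$$\mathcal V_\alpha^{\max}=\limsup_{L\to\infty}\mathcal V_\alpha(L),\qquad\mathcal V_\alpha^{\rm avg}=\lim_{N\to\infty}\frac1{\ln N}\sum_{L\le N}\frac{\mathcal V_\alpha(L)}{L}.$$

**Theorem 12.** The average exists and, with absolute implied constants,

$$\mathcal V_\alpha^{\max}=\frac{2(k-1)}{k^2\alpha^2}\big(A_{\max}+O(q^{-1/7})\big),$$

$$\mathcal V_\alpha^{\rm avg}=\frac{2(k-1)}{k^2\alpha^2(\alpha-1)\ln k}\big(A_{\rm avg}+O(q^{-1/7})\big).$$

Consequently,

$$\frac{\mathcal V^{\max}_{\alpha+1}}{\mathcal V^{\max}_\alpha}=\Big(\frac{\alpha}{\alpha+1}\Big)^2+O(q^{-1/7}),\qquad\frac{\mathcal V^{\rm avg}_{\alpha+1}}{\mathcal V^{\rm avg}_\alpha}=\frac{\alpha(\alpha-1)}{(\alpha+1)^2}+O(q^{-1/7}).$$

Moreover, for an absolute constant $C$,

$$\liminf_L\xi_L(\alpha)\le Cq^{-1/5},\qquad\limsup_L\xi_L(\alpha)\ge q^{1/5}/C.\tag{5}$$

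*Proof:* The variable $t$ in the proof of Theorem 10 satisfies $t\sim\ln L$ and has increments asymptotic to $1/L$. By (3), it remains to find the maximum and the mean of $V_q$ over one period in $\ln x$.

Take the period $q^{-1/3}\le x\le q^{2/3}$. There, $\sum_{j\ne0}\omega(xq^j)=O(q^{-1/3}\ln q)$. Lemma 11 gives $V_q=V_\infty+O(q^{-1/6}\sqrt{\ln q})$. Outside this interval, both $V_\infty$ and its integral against $dx/x$ are $O(q^{-1/3}\ln q)$. The period has length $\ln q=(\alpha-1)\ln k$. This proves the two expansions and their ratios.

For (5), Lemma 11 shows that $V_Q(1/4)\to V_\infty(1/4)>0$, so $\inf_QV_Q(1/4)>0$. It also gives

$$V_Q(x)=O(Q^{-2/9}\ln Q)=O(Q^{-1/5})\qquad\text{for }Q^{4/9}\le x\le Q^{7/9}.$$

Choose $t$ so that the argument in the numerator of $\Xi$ is $1/4$. Adding $\alpha\ln k/(\alpha+1)$ to $t$ preserves the numerator. Modulo powers of $q$, it multiplies the argument in the denominator by $q^{1/(\alpha^2-1)}\le q^{1/3}$. Repeated shifts therefore place that argument in $[q^{4/9},q^{7/9}]$, which proves the second inequality.

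For the first inequality, exchange the roles of the two arguments. Adding $(\alpha-1)\ln k/\alpha$ to $t$ preserves the denominator. Modulo powers of $kq$, it multiplies the argument in the numerator by $(kq)^{-1/\alpha^2}$. ∎

Once $k^{\alpha-1}$ is large, a higher order thus reduces both the worst-case and the average variance. In this sense, the recommendation of [2] is justified. At particular sample sizes, a higher order can increase the variance substantially.

### B. Variance Reduction by a Quotient of Counts

The slow rates in Theorem 6 have two causes: the small counts near $v$ and the factor $c^{1/w}$. Both disappear if Step 4 is replaced by

$$\check M_\alpha=\min\{1,\ \widehat M_{\alpha,u+1}/\widehat M_{\alpha,u}\},$$

with the value $0$ if the quotient is undefined. Taking quotients at consecutive lengths is an idea of Grassberger and Procaccia [14]. Let $\check\theta_\alpha$ be the resulting value in Step 5.

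**Theorem 13.** For every regular source, there is $\epsilon>0$ such that $\mathbb E(\check\theta_\alpha-\theta_\alpha)^2=O(L^{-\epsilon})$.

*Proof:* We use Appendices A and B. For $w_0\le w\le(1+\delta)n_\kappa+1$, we have $\lambda_w\ge L^\eta$ for some $\eta>0$. By Lemma 16 and Chebyshev's inequality, $|R_w-1|\le L^{-\eta/4}$ for all these $w$, except with polynomially small probability. Lemma 14 and (8) then give $\check M_\alpha=\rho+O(L^{-\epsilon})$, except with probability $O(L^{-\epsilon})$. The function $f^{-1}$ is bounded and Hölder continuous of order $1/2$, which completes the proof. ∎

## V. Numerical Examples

The following numbers are evaluations of the proved asymptotic bounds. They are not simulation results.

*Uniform bytes.* Let $k=256$ and $\alpha=4$, so that $q=2^{24}$ and $kq=2^{32}$. By the Cauchy–Schwarz inequality, every square-integrable $X$ satisfies $\mathsf{Var}X\ge\Pr(X=0)\,\mathbb EX^2$. Hence

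$$V_\infty(1/4)\ge e^{-1/4}(1-e^{-1/4})\ln4>0.238.$$

For $Q=2^{32}$ and $x=1/4$, the error bound in Lemma 11 is below $3.1\cdot10^{-5}$. Therefore $V_{kq}(1/4)>0.23$.

The shifts in the proof of (5) have ratio $2^{24/15}<4$. They can place the argument in the denominator in $[2^{13},2^{15}]$, where

$$V_q\le2^{-13/2}+2^{-9}\ln513+10^{-5}<0.024.$$

Thus $\limsup_L\xi_L(4)>6$ in both conventions, whereas (1) predicts a limit of about $0.41$.

*Binary Markov source.* Let $p=0.3$ and $\alpha=6$, an order recommended in [2]. Then $c=2^{-5}/(0.3^6+0.7^6)<0.27$. By Corollary 8, Algorithm 1 with overlapping tuples overestimates the min-entropy rate with probability above $0.73$ for all large $L$. The excess is of order $1/\ln L$.

## VI. Conclusion

We determined the limit law, bias, and variance of the generalized LRS estimator for regular sources. The variance decays only logarithmically, and the fourth-power ratio (1) must be replaced by (4) and Theorem 12. A quotient of consecutive counts estimates the same value $\theta_\alpha$ at a polynomial rate. For overlapping tuples, (4) holds for all parameters, but we proved that it oscillates only for large $k^{\alpha-1}$. We did not optimize the exponent in Theorem 13.

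## Appendix A: Analysis on $u$ and $v$

In Appendices A–C, $L$ is large and $g=\lceil\ln^2L\rceil$. The constants $C$ and $\epsilon>0$ may change from line to line. An event is *negligible* if its probability is $O(L^{-\epsilon})$.

Iterating (R1) gives two facts about events $A_1,\dots,A_m$ that depend on disjoint intervals of positions.

- **(F1)** $\Pr(\bigcap A_i)\le(1+K)^m\prod\Pr(A_i)$.
- **(F2)** If the gaps between the intervals are at least $g$ and $m\le L$, then $\Pr(\bigcap A_i)=(1+O(mr^g))\prod\Pr(A_i)$.

Note that $r^g$ decays faster than every power of $L$.

For a small fixed $\delta>0$, put

$$w_0=\lceil(1-\delta)n_\kappa\rceil,\qquad w_1=\lfloor(n_\kappa+n_\alpha)/2\rfloor,\qquad W=[w_0,2n_\alpha]\cap\mathbb Z.$$

Condition (R3) with $m=\kappa$ gives $Lp^*_{w_0}\le CL^\delta r_\kappa^{w_0/\kappa}$. Hence every sufficiently small $\delta$ satisfies

$$Lp_{w_0}^*=O(L^{-\epsilon}),\qquad(1+\delta)n_\kappa+1<w_1.\tag{6}$$

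A set of positions is *separated* if its elements are more than $10g$ apart. Let $A_{I,w}$ be the event that the $w$-tuples starting at the positions of $I$ coincide. Let $D_w'$ count the separated $\alpha$-sets $I\subset\mathcal P_w$ for which $A_{I,w}$ occurs.

**Lemma 14.** Outside a negligible event, $w_0\le u\le(1+\delta)n_\kappa$, $v\le2n_\alpha$, and $D_w=D_w'$ for all $w\ge w_0$.

*Proof:* If the $w_0$-tuples at $i<j$ coincide, the second is determined by periodic continuation of $s_i,\dots,s_{j-1}$. By (F1), this has probability at most $Cp_{w_0}^*$. By (6), the existence of such a pair with $j-i\le10g$ is negligible. Outside that event, all collisions of length at least $w_0$ are separated.

The probability that some separated $m$-subset of $\{1,\dots,L\}$ collides at a length $w\in W$ is at most $CL^m\rho_m^w$. Take $(m,w)=(\kappa,\lfloor(1+\delta)n_\kappa\rfloor)$ and $(\alpha,\lfloor2n_\alpha\rfloor)$. This proves the two upper bounds, since any longer collision contains one of length $w$.

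For the lower bound, fix $w<w_0$. Select $N=\lfloor L/(3g)\rfloor$ positions of $\mathcal P_w$ whose tuples have gaps at least $g$. By (F2), these tuples are within $O(Lr^g)$ of independent ones in total variation. Let $S$ count the $\kappa$-wise collisions among independent tuples. Grouping pairs of $\kappa$-sets by the size $j$ of their intersection gives

$$\frac{\mathsf{Var}S}{(\mathbb ES)^2}\le C\sum_{j=1}^\kappa\frac{M_{2\kappa-j,w}}{N^jM_{\kappa,w}^2}\le C\sum_{j=1}^\kappa\big(NM_{\kappa,w}^{1/\kappa}\big)^{-j}\le CgL^{-\delta}.$$

Here we used $M_{2\kappa-j,w}\le M_{\kappa,w}^{(2\kappa-j)/\kappa}$. Chebyshev's inequality and a union bound over $w<w_0$ complete the proof. ∎

## Appendix B: Analysis on Collision Counts

Put $\lambda_w=\mathbb ED_w'$ and $R_w=D_w'/\lambda_w$. Let $n$ be the integer with $\Lambda_\alpha\rho^n\in(\rho,1]$, so that $n=n_\alpha+O(\ln\ln L)$.

All but a fraction $O(g/L)$ of the $\alpha$-subsets of $\mathcal P_w$ are separated. By (F2) and (R2), uniformly in $w\in W$,

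$$\lambda_w=\binom{l_w}{\alpha}c\rho^w(1+O(L^{-\epsilon}))\asymp\rho^{w-n}.\tag{7}$$

For fixed $j$, we also have $\lambda_{n+j}\sim\Lambda_\alpha\rho^{n+j}$. Outside the negligible event of Lemma 14,

$$\widehat M_{\alpha,w}=c\rho^wR_w(1+O(L^{-\epsilon}))\qquad(w\in W).\tag{8}$$

Two separated $\alpha$-sets $I,J\subset\{1,\dots,L\}$ are *neighbors* if $|i-j|\le3g$ for some $i\in I$ and $j\in J$. They are *aligned* if $J=I+d$ with $|d|\le3g$.

**Lemma 15.** Fix $B$, and let $w,w'\in W$ satisfy $|w-w'|\le B$.

(a) For aligned sets, $\Pr(A_{I,w}\cap A_{I+d,w'})\le C\rho^{w+\min\{|d|,w\}}$. The sum over $|d|\le3g$ is $O(\rho^w)$.

(b) The sum of $\Pr(A_{I,w}\cap A_{J,w'})$ over all pairs of neighbors that are not aligned is $O(L^{-\epsilon}\lambda_w)$.

*Proof:* The set $[0,w)\cup[d,d+w')$ consists of one or two intervals of total length at least $w+\min\{|d|,w\}-B$. The $\alpha$ translates of this set must carry the same letters. Hence (a) follows from (F1) and (R2).

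For (b), each point of either set is within $3g$ of at most one point of the other. Suppose that there are $m$ such pairs, with offsets $d_1,\dots,d_m$. There are $O(L^{2\alpha-m}g^m)$ configurations of this type. Let $\nu_d(a,b)$ be the probability that the $w$-word $a$ starts at $0$ and the $w'$-word $b$ starts at $d$. By (F1), the probability in question is at most a constant times

$$\Sigma=\sum_{a,b}P(a)^{\alpha-m}P(b)^{\alpha-m}\prod_{i=1}^m\nu_{d_i}(a,b).$$

We use $\nu_d(a,b)\le P(a)$ and $\sum_b\nu_d(a,b)=P(a)$ throughout.

If $m<\alpha$, then $\Sigma\le(p_{w_0}^*)^{\alpha-m}M_{\alpha,w}$. By (6), these configurations contribute $O(g^\alpha L^{\alpha-\epsilon}\rho^w)$.

If $m=\alpha$, we may assume that $d_1\ne d_2$ and $|d_1|\ge|d_2|$. Fix $\eta\in(0,1/4)$ with $k^{2\eta}r_\alpha<1$. There are two cases.

- Suppose that $|d_1|\ge\eta w$. Then $[d_1,d_1+w')$ contains an interval of length $\lfloor\eta w/2\rfloor$ disjoint from $[0,w)$. By (F1), $\nu_{d_1}(a,b)\le CP(a)p^*_{\lfloor\eta w/2\rfloor}$. Summing $\nu_{d_2}$ over $b$ gives $\Sigma\le CM_{\alpha,w}p^*_{\lfloor\eta w/2\rfloor}$.
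- Suppose that $|d_1|<\eta w$. A nonzero term requires $a_{t+d_1}=b_t=a_{t+d_2}$ for $\eta w\le t<(1-\eta)w-B$. Thus all but $2\eta w+O(1)$ letters of $a$ equal specified earlier letters. At most $Ck^{2\eta w}$ words qualify, so (R3) gives $\Sigma\le C(k^{2\eta}r_\alpha)^w\rho^w$.

In both cases, $\Sigma=O(L^{-\epsilon}\rho^w)$. The total is therefore $O(g^\alpha L^{\alpha-\epsilon}\rho^w)$. Since $L^\alpha\rho^w=O(g^\alpha\lambda_w)$, part (b) follows. ∎

**Lemma 16.** Uniformly in $w\in W$, $\mathsf{Var}R_w\le C/\lambda_w$.

*Proof:* By (F2), pairs that are not neighbors contribute $O(r^g\lambda_w^2)=O(\lambda_w)$ to $\mathsf{Var}D_w'$. By Lemma 15, neighbors contribute $O(\lambda_w)$. ∎

We use the following form of the Chen–Stein bound.

**Lemma 17 ([12, Theorem 2]).** Let $(\chi_i)$ be a finite family of indicators with means $p_i$, and let $\mathcal B_i$ be an index set containing $i$. Put

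$$b_1=\sum_i\sum_{j\in\mathcal B_i}p_ip_j,\qquad b_2=\sum_i\sum_{j\in\mathcal B_i\setminus\{i\}}\mathbb E\chi_i\chi_j,$$

$$b_3=\sum_i\mathbb E\big|\mathbb E(\chi_i-p_i\mid\chi_j,\ j\notin\mathcal B_i)\big|.$$

Then $(\chi_i)$ is within $4(b_1+b_2+b_3)$ in total variation of a family of independent Poisson variables with the same means.

**Lemma 18.** Suppose that $\Lambda_\alpha\rho^n\to x$ along a subsequence. For each fixed $B$, the vector $(D'_{n+j})_{|j|\le B}$ converges in law to $(X_j)_{|j|\le B}$ along that subsequence.

*Proof:* In each convention, we apply Lemma 17 to indicators indexed by a separated set and a length $n+O(1)$. The neighborhoods are defined by neighboring sets. The total mean is bounded, and a given set has a fraction $O(g/L)$ of all sets as neighbors. Hence $b_1=O(g/L)$.

The indicators of non-neighbors depend on $\alpha+1$ intervals at distance at least $g$ from the $\alpha$ intervals of the given indicator. Applying (F2) to the words on these intervals gives $b_3=O(r^g)$. By Lemma 15(b), it remains to bound the aligned part of $b_2$.

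*Non-overlapping tuples.* Use the indicators of $A_{I,w}$ with $I\subset\mathcal P_w$ and $|w-n|\le B$. For distinct aligned sets with the same length, $|d|\ge w$. By Lemma 15(a), they contribute $O(g\rho^n)$.

For distinct lengths $w,w'$, alignment forces every difference within $I$ to be divisible by $\mathrm{lcm}(w,w')\ge ww'/(2B)$. Only a fraction $O(1/n)$ of the sets $I\subset\mathcal P_w$ qualify. By Lemma 15(a), they contribute $O(1/n)$. Thus $b_2\to0$, and the limits are independent Poisson variables with means $\mu_j$.

*Overlapping tuples.* Fix $B'>B$. For separated $I\subset\{1,\dots,L\}$ and $n-B\le m\le n+B'$, let $E_{I,m}$ be the event that $A_{I,m}$ occurs and the coincidence extends neither left nor right in the two-sided sequence. Inclusion–exclusion and (F2) give

$$\Pr(E_{I,m})\sim M_{\alpha,m}-2M_{\alpha,m+1}+M_{\alpha,m+2}\sim c(1-\rho)^2\rho^m.$$

Two distinct events with aligned sets describe maximal runs of the same coincidence pattern. They can occur together only if these runs are disjoint, and their joint probability is then $O(\rho^{2n})$. Their contribution to $b_2$ is $O(g\rho^n)$. Hence the counts $N'_m=\sum_I\mathbf 1(E_{I,m})$ converge jointly to the variables $N_{m-n}$ of Definition 3.

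A maximal run of length $m$ contains $m-w+1$ collisions of length $w$. Therefore

$$D_w'=\sum_{m=w}^{n+B'}(m-w+1)N'_m\qquad(|w-n|\le B),$$

unless one of two events occurs among separated sets in $[1-g,L+g]$. The first is a collision of length $n+B'+1$, which has probability $O(\rho^{B'})$. The second is a collision of length $n-B$ with a starting position within $g$ of $1$ or $L$, which has probability $O(g/L)$. Let $L\to\infty$ and then $B'\to\infty$. ∎

## Appendix C: Proof of Theorem 5

By Lemma 4(c) and compactness, it suffices to consider a subsequence along which $\Lambda_\alpha\rho^n\to x$. We show that $Y_L$ converges in law to $Y(x)$ and that all its moments are bounded.

Put $T=n_\alpha\ln(\widetilde M_\alpha/\rho)$. Since $D_w=0$ for $w>v$, Lemma 14 and (8) give, outside a negligible event,

$$T=\max_{u\le w\le2n_\alpha}\frac{n_\alpha}{w}(\ln c+\ln R_w)+O(L^{-\epsilon}),\tag{9}$$

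where $\ln0=-\infty$.

We first prove convergence in law. Fix a large $B$. By (7), Lemma 16, and union bounds over $W$,

$$\Pr\big(|R_w-1|>\rho^{B/4}\text{ for some }w\in W,\ w<n-B\big)\le C\rho^{B/2},$$

$$\Pr\big(R_w>0\text{ for some }w\in W,\ w>n+B\big)\le C\rho^B,$$

where $C$ does not depend on $B$. Exclude these two events.

On $u\le w<n-B$, the factor $n_\alpha/w$ decreases from $\beta+O(\delta)$ to $1+o(1)$. This part of the maximum in (9) is therefore

$$\max\{\beta\ln c,\ \ln c\}+O(\delta+\rho^{B/4})+o(1),$$

with an implied constant independent of $\delta$ and $B$. On $|w-n|\le B$, the factor is $1+o(1)$. Hence

$$T=\max\Big\{\beta\ln c,\ \ln c+\max_{|j|\le B}\ln^+R_{n+j}\Big\}+O(\delta+\rho^{B/4})+o_P(1).$$

Apply Lemma 18, then let $B\to\infty$, and finally let $\delta\to0$. This shows that $T$ converges in law to $Y(x)$. The same holds for $Y_L=n_\alpha(e^{T/n_\alpha}-1)$.

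We next bound the moments, with $\delta$ fixed. For $y\ge1$, (7) and Lemma 16 give

$$\Pr\Big(\max_{w\in W}R_w>e^y\Big)\le\sum_{w\in W}\min\Big\{\lambda_w,\frac{Ce^{-2y}}{\lambda_w}\Big\}\le Ce^{-y}.$$

Also, $\lambda_{w_1}\ge L^\epsilon$, so the event $R_{w_1}<1/2$ is negligible. By (6) and (9), outside a negligible event,

$$-C\le T\le C\Big(1+\max_{w\in W}\ln^+R_w\Big).$$

Since $0\le\widetilde M_\alpha\le1$, we always have $|Y_L|\le\rho^{-1}\min\{|T|,n_\alpha\}$. A negligible event thus contributes $o(1)$ to each moment, and the exponential tail bounds the rest. ∎

## Appendix D: Proof of Lemma 9

Write $\gamma=\gamma_Q$, and reindex so that $X_j\sim\mathrm{Poi}(\mu_j)$ with $\mu_j=e^tQ^j$. For $z=y-t>0$, put

$$F(t,y)=\Pr(Z(e^t)\le z)=\prod_jF_j,\qquad F_j=\Pr(X_j<m_j),\qquad m_j=\lfloor e^yQ^j\rfloor+1.$$

For fixed $y$, the integers $m_j$ do not depend on $t$. Hence

$$\partial_tF_j=-m_j\Pr(X_j=m_j),\qquad\partial_t^2F_j=(m_j-\mu_j)\,\partial_tF_j.\tag{10}$$

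The bounds below hold locally uniformly and justify termwise differentiation.

*Step 1: Bounds for $z\ge1/2$.* Each of $1-F_j$, $|\partial_tF_j|$, and $|\partial_t^2F_j|$ is at most $\mathbb E[X_j^2;X_j>\mu_je^z]$. If $\mu_j\le e^{-z/2}$, this is at most $2\mu_j$. Otherwise, it is at most

$$C\,\frac{\mathbb E(X_j-\mu_j)^6}{(\mu_je^z)^4}\le Ce^{-4z}(\mu_j^{-3}+\mu_j^{-1}).$$

Summing over $j$ shows that $1-F$, $\partial_tF$, and $\partial_t^2F$ are $O(e^{-z/2})$.

*Step 2: Bounds for $0<z\le3/2$.* Let $\Phi$ be the standard normal distribution function. The Berry–Esseen theorem gives

$$\big|F_j-\Phi\big(\sqrt{\mu_j}(e^z-1)\big)\big|\le C\mu_j^{-1/2}.\tag{11}$$

Thus $F_j\le\frac12(1+C\mu_j^{-1/2}+Cz\sqrt{\mu_j})$ when $1\le\mu_j\le z^{-2}$. There are $2\log_Q(1/z)+O(1)$ such indices, and the sum of the error terms is bounded. Hence $F\le Cz^\gamma$. Also, (11) and $F_j\ge e^{-\mu_j}$ bound every $F_j$ below by a positive constant.

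For $\mu_j\ge1$, Stirling's formula and $e^z(z-1)+1\ge z^2/2$ give

$$m_j\Pr(X_j=m_j)\le C\sqrt{\mu_j}\,e^{-\mu_jz^2/2},\qquad0<m_j-\mu_j\le1+C\mu_jz.$$

For $\mu_j<1$, both derivatives in (10) are at most $2\mu_j$ in absolute value. Summing over the geometric sequence $\mu_j$ gives $\sum_j|\partial_t^iF_j|\le Cz^{-i}$ for $i=1,2$. Differentiating $\ln F$, we obtain

$$|\partial_t^iF(t,y)|\le Cz^{\gamma-i}\qquad(i=0,1,2).\tag{12}$$

*Step 3: Proof of (a).* For $b\in\{1/2,1\}$, let $G_b(t)=\mathbb EZ(e^t)^b$. Let $J_b(t,y)=b(y-t)^{b-1}F(t,y)$ for $y>t$, and let $J_b=0$ otherwise. For $|t-t_0|\le1/2$ and $y_0=t_0+1$,

$$G_b(t)=(y_0-t)^b+\int_{y_0}^\infty b(y-t)^{b-1}(1-F)\,dy-\int_{-\infty}^{y_0}J_b(t,y)\,dy.\tag{13}$$

By Step 1, the first two terms have bounded first and second derivatives.

Take a difference of order $i\in\{1,2\}$ and step $h$ of the last term at $t_0$. By (12), the range $y\le t_0+2h$ contributes $O(h^{b+\gamma})$. The remaining range contributes at most $Ch^i\int_{2h}^1z^{b+\gamma-1-i}dz$. Hence this difference of $G_b$ is $O(h^\sigma)$ for every $\sigma<\min\{i,b+\gamma\}$.

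Since $G=G_1-G_{1/2}^2$,

$$\Delta_h^2G(t_0)=\Delta_h^2G_1(t_0)-2G_{1/2}(t_0)\Delta_h^2G_{1/2}(t_0)-\sum_\pm\big(G_{1/2}(t_0\pm h)-G_{1/2}(t_0)\big)^2.$$

Therefore, for every $\sigma<\min\{2,1+\gamma\}$,

$$\Delta_h^2G(t_0)=-2G_{1/2}(t_0)\,\Delta_h^2G_{1/2}(t_0)+O(h^\sigma).\tag{14}$$

This proves (a).

*Step 4: Scaling limit of $F$.* Let $h=Q^{-m/2}$, so that $h^\gamma=2^{-m}$. Fix $\eta>\tau$ with $\eta\ne0$. At $(t,y)=(h\tau,h\eta)$,

$$h^{-\gamma}F=\prod_{j<0}F_j\prod_{0\le j<m}(2F_j)\prod_{j\ge m}F_j.$$

The factors in these three ranges differ from one by $O(Q^j)$, $O(Q^{-j/2}+Q^{(j-m)/2})$, and $O(Q^{m-j})$, respectively. These bounds follow from Markov's inequality, (11), and Chebyshev's inequality. Hence the limit may be taken factor by factor near $j=0$ and near $j=m$.

For fixed $j$, $F_j$ tends to $\Pr(\mathrm{Poi}(Q^j)\le Q^j)$ if $\eta>0$, and to $\Pr(\mathrm{Poi}(Q^j)<Q^j)$ if $\eta<0$. For fixed $i$, (11) gives $F_{m+i}\to\Phi((\eta-\tau)Q^{i/2})$. Thus

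$$h^{-\gamma}F(h\tau,h\eta)\longrightarrow S_{\operatorname{sgn}\eta}\,\Psi(\eta-\tau),\tag{15}$$

where

$$\Psi(z)=\prod_{i<0}2\Phi(zQ^{i/2})\prod_{i\ge0}\Phi(zQ^{i/2})>0,$$

$$S_+=\prod_{j<0}e^{-Q^j}\prod_{j\ge0}2\Pr(\mathrm{Poi}(Q^j)\le Q^j).$$

The constant $S_-$ is defined in the same way with strict inequalities. Since $Q^j$ is an integer for $j\ge0$, we have $S_+>S_->0$.

*Step 5: Proof of (b).* Now $Q\ge4$, so $\gamma\le1$. Put $\varphi(z)=\Psi(z)/(2\sqrt z)$ for $z>0$, and $\varphi(z)=0$ otherwise.

In (13) with $t_0=0$ and $b=1/2$, take the second difference, divide by $h^{\gamma+1/2}$, and substitute $y=h\eta$. By (12), the integrand for $\eta\le2$ is dominated by

$$C\sum_{\tau\in\{-1,0,1\}}(\eta-\tau)^{\gamma-1/2}\mathbf 1\{\eta>\tau\}.$$

For $\eta>2$, it is dominated by $C\eta^{\gamma-5/2}$. Both bounds are integrable. By (15), $h^{-\gamma-1/2}\Delta_h^2G_{1/2}(0)$ converges to

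$$-S_-\int_0^1\varphi(z)\,dz-S_+\int_0^\infty\big(\varphi(\eta+1)-2\varphi(\eta)+\varphi(\eta-1)\big)\,d\eta.$$

The last integral, truncated at $R$, equals

$$-\int_0^1\varphi(z)\,dz+\int_{R-1}^R\big(\varphi(z+1)-\varphi(z)\big)\,dz.$$

Passing to the limit in the first-difference bound given by (12) shows that $|\varphi(z+1)-\varphi(z)|\le Cz^{\gamma-3/2}$ for $z\ge1$. The second term therefore vanishes as $R\to\infty$. Consequently,

$$h^{-\gamma-1/2}\Delta_h^2G_{1/2}(0)\longrightarrow(S_+-S_-)\int_0^1\varphi(z)\,dz>0.$$

Since $G_{1/2}(0)>0$ and $\gamma+1/2<\min\{2,1+\gamma\}$, equation (14) proves (b). ∎
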